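\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\op}[1]{{#1}^{\mathit{op}}}
\newcommand{\POSet}{\mathbf{POSet}}
\newcommand{\CPO}{\mathbf{CPO}}
\newcommand{\BiLat}{\mathbf{BiLat}}
\newcommand{\LU}{\mathbf{LUcons}}
\newcommand{\lub}{\bigsqcup}
\newcommand{\glb}{\bigsqcap}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\pr}{\mathfrak{p}}

\title{A Short Proof of Cartesian Closedness for\\ Extended Consistent Approximation Fixpoint Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximation Fixpoint Theory (AFT) describes non-monotonic logics through monotone operators on ordered spaces of approximations. At higher types, it needs a class of such spaces that is closed under products and function spaces. A theorem of \citet{PKDB} states that the spaces of extended consistent AFT form a Cartesian closed full subcategory of the category of chain complete posets and monotone functions. We give a simpler proof, based on one observation: the five axioms for these spaces say exactly that, inside a common bounded poset, the lower bounds are closed under joins, the upper bounds are closed under meets, and both include the top and the bottom. The proof covers infinite products and arbitrary posets as exponents, and it repairs the product step of the original argument. We also shorten the proofs of the companion results on square bilattices and on the exact elements of an approximation system.

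\medskip
\noindent\textbf{Keywords:} Approximation fixpoint theory, Cartesian closed categories, Higher-order logic programming.
\end{abstract}

\section{Introduction}\label{sec:intro}

Approximation Fixpoint Theory (AFT) \citep{DMT00} gives one algebraic account of the semantics of logic programs, default logic and autoepistemic logic. The operators arising from these formalisms act on a complete lattice $L$, but they need not be monotone. AFT therefore passes to pairs $(x,y)$, read as a lower and an upper bound on an unknown element of $L$. It orders such pairs by precision and studies operators that are monotone for this order. Standard AFT uses all pairs, while consistent AFT \citep{DMT04} keeps those with $x\leq y$.

In a higher-order program, a partially known predicate can be the argument of another predicate. An approximation at type $\sigma\to\rho$ is then naturally a monotone function between the approximation spaces for $\sigma$ and $\rho$. \citet{CRS18} noticed that such a function is again a pair of bounds, but that its lower bound is monotone and its upper bound antimonotone. The two bounds thus come from different lattices $L$ and $U$. This led them to extend consistent AFT to spaces
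\[
L\otimes U=\{(x,y)\in L\times U\mid x\leq y\},
\]
where $L$ and $U$ are complete lattices with a common top and bottom, tied together by two \emph{interlattice} axioms.

\citet{PKDB} put this construction on a general footing. Their main result (Theorem~2 in their paper and in ours) is that the spaces $L\otimes U$, with the monotone functions, form a Cartesian closed category of chain complete posets. Their proof is the only one we know of the general statement. It starts from the Cartesian closedness of the category of chain complete posets, and obtains products from an argument about reflection of limits. For exponentials, it checks the five axioms in turn and then builds an order isomorphism in stages.

We show that the interlattice axioms can be removed at the outset. The first says that joins in $L$ remain joins in the poset $L\cup U$, and the second says the same of meets in $U$. Once an ambient poset is fixed, there is thus one condition on $L$, the dual condition on $U$, and no condition relating the two. The closure properties then come down to the fact that a pointwise join of monotone functions is monotone.

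Several ingredients are taken from earlier work. The splitting of a function into a monotone and an antimonotone bound is due, in this setting, to \citet[Section~5]{CRS18}, and our exponential is the same object as that of \citet{PKDB}. The calculation of the join of a chain is the usual one in consistent AFT \citep{DMT04,CRS18}. Subsets closed under all meets, or all joins, are familiar from the theory of closure systems \citep{DP02}.

This paper makes two contributions.
\begin{enumerate}
\item We characterize the pairs $(L,U)$ as above (Lemma~\ref{lem:closed}) and deduce the theorem in full (Theorem~\ref{thm:main}). We use neither reflection of limits nor any closure property of chain complete posets. The argument also supplies arbitrary products, which the original proof draws from a proposition that is false as stated (Section~\ref{sec:compare}).
\item We give short proofs of two companion results of \citet{PKDB}. Their four-part proposition on the projection of exact elements follows from a single equivalence (Proposition~\ref{prop:exact}). Their theorem on square bilattices follows from the same two isomorphisms as the main theorem (Theorem~\ref{thm:bilat}).
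\end{enumerate}

Section~\ref{sec:prelim} collects the elementary facts that we need. Section~\ref{sec:exact} treats exact elements, Section~\ref{sec:standard} standard AFT, and Section~\ref{sec:extended} the main theorem. These three sections are independent, so a reader interested only in the main theorem can go from Section~\ref{sec:prelim} directly to Section~\ref{sec:extended}. Section~\ref{sec:conclusion} contains closing remarks.

\section{Preliminaries}\label{sec:prelim}

We first fix our notation for ordered sets (Section~\ref{sec:order}), and then recall what must be checked for a category of ordered sets to be Cartesian closed (Section~\ref{sec:cat}). Everything in this section is standard.

\subsection{Order Theory}\label{sec:order}

We write $\op{P}$ for the poset $P$ with its order reversed, $\lub$ for joins (least upper bounds), and $\glb$ for meets (greatest lower bounds). A poset is \emph{bounded} if it has a bottom $\bot$ and a top $\top$. It is a \emph{cpo} if every chain, including the empty one, has a join. It is a \emph{complete lattice} if every subset has a join or, equivalently, if every subset has a meet.

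Subsets carry the induced order, and products the coordinatewise order. We write $(P\to Q)$ for the poset of all functions from $P$ to $Q$, ordered pointwise, and $[P,Q]$ for the subposet of monotone functions. Thus $[\op{P},Q]$ consists of the antimonotone functions from $P$ to $Q$.

If a subset of a product has a join in every coordinate, these joins form its join in the product. Moreover, a pointwise join of monotone functions $f_j$ is monotone: if $p\leq q$, then $\lub_j f_j(q)$ is an upper bound of the elements $f_j(p)$. Hence products of complete lattices are complete lattices, and so is $[P,L]$ whenever $L$ is.

The order of $L\times\op{U}$ is called the \emph{precision order}: $(x,y)\leq_p(x',y')$ iff $x\leq x'$ and $y'\leq y$. For arbitrary posets, separating the first components from the second gives order isomorphisms
\begin{align}
\textstyle\prod_{i}\bigl(L_i\times\op{U_i}\bigr)&\;\cong\;\textstyle\bigl(\prod_{i}L_i\bigr)\times\op{\bigl(\prod_{i}U_i\bigr)},\label{eq:prod}\\
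[P,\,L\times\op{U}]&\;\cong\;[P,L]\times\op{[\op{P},U]}.\label{eq:exp}
\end{align}
The first only regroups coordinates. The second is the same regrouping with index set $P$, restricted to monotone functions: $h=(h_1,h_2)$ is monotone for $\leq_p$ exactly when $h_1$ is monotone and $h_2$ is antimonotone.

\subsection{Category Theory}\label{sec:cat}

Let $\POSet$ be the category of posets and monotone functions. A \emph{full subcategory} of it is a class of posets with all the monotone functions between them. The cpo's form one, denoted by $\CPO$; its morphisms need not be continuous.

A category is \emph{Cartesian closed} if it has a terminal object, binary products and exponentials. In $\POSet$, products are the Cartesian ones, and the empty product is terminal. The exponential $B^A$ is $[A,B]$ with the usual evaluation, since monotone functions $f\colon C\times A\to B$ correspond bijectively to monotone functions $C\to[A,B]$ through $c\mapsto f(c,\cdot)$. These universal properties are invariant under isomorphism, and they remain valid in any full subcategory containing the objects involved. This gives the following criterion.
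\begin{quote}
A full subcategory of $\POSet$ is Cartesian closed if it contains, up to isomorphism, the one-point poset and, for any two of its objects $A$ and $B$, the posets $A\times B$ and $[A,B]$.
\end{quote}

\section{Exact Elements of an Approximation System}\label{sec:exact}

An approximation system singles out, at each type, the \emph{exact} approximations, and projects each of them to the object it represents. In this section we show that the basic properties of this projection follow from one equivalence. We recall the relevant part of \citet[Definitions~12 and~13]{PKDB}, indexing the spaces by types. Their requirement that the spaces belong to a chosen category is not needed here.

Types are built inductively from base types by products $\prod_{i\in I}\tau_i$ and arrows $\sigma\to\rho$. Each base type $\beta$ has a set of values $E_\beta$. The set $E_{\prod_i\tau_i}$ is $\prod_iE_{\tau_i}$, and $E_{\sigma\to\rho}$ is the set of all functions from $E_\sigma$ to $E_\rho$. Fix a set $\mathbb{S}$ of types to be approximated, containing the factors of each of its product types and the codomain of each of its arrow types.

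For every base type $\beta\in\mathbb{S}$ we are given a cpo $A_\beta$, a set $\Ex_\beta\subseteq A_\beta$ of exact elements, and a surjection $\pr_\beta\colon\Ex_\beta\to E_\beta$. We assume that:
\begin{enumerate}
\item[(a)] comparable exact elements have the same image under $\pr_\beta$;
\item[(b)] every fibre $\pr_\beta^{-1}(e)$ has a least element;
\item[(c)] either every $A_\beta$ is a complete lattice, or every $\Ex_\beta$ is upward closed in $A_\beta$.
\end{enumerate}
At a product type, $A_\tau$, $\Ex_\tau$ and $\pr_\tau$ are defined coordinatewise. A type $\sigma\to\rho$ with $\sigma\notin\mathbb{S}$ is treated as the product of copies of $\rho$ indexed by $E_\sigma$. For $\tau=\sigma\to\rho$ with $\sigma\in\mathbb{S}$, one sets
\[
A_\tau=[A_\sigma,A_\rho],\qquad
\Ex_\tau=\{f\in A_\tau\mid f(\Ex_\sigma)\subseteq\Ex_\rho\},\qquad
\pr_\tau(f)(e)=\pr_\rho(f(d)),
\]
where $d$ is any element of $\pr_\sigma^{-1}(e)$.

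Every $A_\tau$ has a bottom, formed pointwise. The alternative in (c) also passes to all types in $\mathbb{S}$. Completeness does so by Section~\ref{sec:order}. Upward closure does so coordinatewise at products. At arrows, if $f\leq f'$ and both $f$ and $d$ are exact, then $f'(d)$ lies above the exact element $f(d)$, and so is exact.

\begin{proposition}[cf.\ \citealp{PKDB}, Proposition~5]\label{prop:exact}
Assume (a)--(c). For every $\tau\in\mathbb{S}$, the function $\pr_\tau$ is well defined, and there is a function $r_\tau\colon E_\tau\to\Ex_\tau$ such that
\begin{equation}\label{eq:rep}
\pr_\tau(a)=e\iff r_\tau(e)\leq a\qquad\text{for all }a\in\Ex_\tau,\ e\in E_\tau.
\end{equation}
Consequently, $\pr_\tau$ is surjective, it agrees on comparable exact elements, and each fibre $\pr_\tau^{-1}(e)$ contains its meet, namely $r_\tau(e)$.
\end{proposition}

\begin{proof}
We first draw the consequences from \eqref{eq:rep}. Taking $a=r_\tau(e)$ shows that $r_\tau(e)$ lies in the fibre of $e$, and by \eqref{eq:rep} it is the least element there. If $a\leq b$ are exact, then $r_\tau(\pr_\tau(a))\leq a\leq b$, so $\pr_\tau(b)=\pr_\tau(a)$.

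We now argue by induction on $\tau$. At a base type, let $r_\tau(e)$ be the least element given by (b); then \eqref{eq:rep} follows from (a). At a product type, or at a type treated as one, define $r_\tau$ coordinatewise.

Let $\tau=\sigma\to\rho$ with $\sigma\in\mathbb{S}$. If $f$ is exact and $\pr_\sigma(d)=e$, then $f(r_\sigma(e))\leq f(d)$ are comparable exact elements. So $\pr_\tau(f)(e)$ equals $\pr_\rho(f(r_\sigma(e)))$, whichever $d$ is chosen. For $g\in E_\tau$ and $a\in A_\sigma$, put
\begin{equation}\label{eq:step}
r_\tau(g)(a)=\lub\{\,r_\rho(g(e))\mid e\in E_\sigma,\ r_\sigma(e)\leq a\,\}.
\end{equation}
If $a$ is exact, the only admissible $e$ is $\pr_\sigma(a)$, so the join exists and is exact. If $a$ is not exact, then by (c) either $A_\rho$ is complete or the set is empty, and again the join exists. The set grows with $a$, so $r_\tau(g)$ is monotone. Hence $r_\tau(g)\in\Ex_\tau$. Finally, for exact $f$, the monotonicity of $f$ and the induction hypothesis give
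\begin{align*}
r_\tau(g)\leq f
&\iff r_\rho(g(e))\leq f(r_\sigma(e))\ \text{ for all }e\in E_\sigma\\
&\iff \pr_\rho(f(r_\sigma(e)))=g(e)\ \text{ for all }e\in E_\sigma,
\end{align*}
and the last condition says that $\pr_\tau(f)=g$.
\end{proof}

The function \eqref{eq:step} is the one that \citet{PKDB} define by three cases. We have written it as a join of step functions, a device from domain theory \citep{Scott72}. For the Boolean base type, the fibres of $\pr_\tau$ and their least elements were studied earlier by \citet{BS98}, who call the fibres totality classes.

\section{Cartesian Closedness for Standard AFT}\label{sec:standard}

Standard AFT works with the \emph{square bilattices} $\overline{L}=L\times\op{L}$, where $L$ is a complete lattice. Let $\BiLat$ be the full subcategory of $\POSet$ that they form. The proof below uses the same exchange of coordinates as the original one. Composing known isomorphisms saves the verification of the orders.

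\begin{theorem}[\citealp{PKDB}, Theorem~1]\label{thm:bilat}
Square bilattices and monotone functions form a Cartesian closed category.
\end{theorem}

\begin{proof}
By \eqref{eq:prod}, $\prod_i\overline{L_i}\cong\overline{\prod_iL_i}$ for every index set, including the empty one. If $P$ is a square bilattice, then $(x,y)\mapsto(y,x)$ is an isomorphism $\op{P}\cong P$. So \eqref{eq:exp} gives
\[
[P,\overline{L}]\;\cong\;[P,L]\times\op{[\op{P},L]}\;\cong\;[P,L]\times\op{[P,L]}\;=\;\overline{[P,L]}.
\]
Since $\prod_iL_i$ and $[P,L]$ are complete lattices, the criterion of Section~\ref{sec:cat} applies to $\BiLat$.
\end{proof}

\section{Cartesian Closedness for Extended Consistent AFT}\label{sec:extended}

We now come to the main theorem. We state it in Section~\ref{sec:statement}, prove it in Section~\ref{sec:proof}, and compare the proof with the original one in Section~\ref{sec:compare}.

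\subsection{The Approximation Spaces}\label{sec:statement}

The following definition is that of \citet{PKDB}. The last two axioms come from \citet[Appendix~C]{CRS18}.

\begin{definition}\label{def:tuple}
Let $L$ and $U$ be sets whose union is partially ordered by $\leq$. We call $(L,U,\leq)$ an \emph{approximation tuple} if:
\begin{enumerate}
\item $L\cup U$ is bounded;
\item its top and bottom belong to both $L$ and $U$;
\item $L$ and $U$ are complete lattices in the induced order;
\item (\emph{interlattice lub property}) if $b\in U$ is an upper bound of $S\subseteq L$, then $\lub_LS\leq b$;
\item (\emph{interlattice glb property}) if $a\in L$ is a lower bound of $S\subseteq U$, then $a\leq\glb_US$.
\end{enumerate}
Its \emph{approximation space} $L\otimes U$ is the subposet of $L\times\op{U}$ formed by the pairs $(x,y)$ with $x\leq y$. We write $\LU$ for the full subcategory of $\POSet$ on these spaces.
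\end{definition}

\begin{theorem}[cf.\ \citealp{PKDB}, Theorem~2]\label{thm:main}
$\LU$ is a full subcategory of $\CPO$, and it is Cartesian closed. Moreover, for all approximation spaces $L\otimes U$ and $L_i\otimes U_i$, with $i$ ranging over any set, and for every poset $P$,
\[
\textstyle\prod_i(L_i\otimes U_i)\cong\bigl(\prod_iL_i\bigr)\otimes\bigl(\prod_iU_i\bigr)
\qquad\text{and}\qquad
[P,\,L\otimes U]\cong[P,L]\otimes[\op{P},U],
\]
and the right-hand sides, formed with the pointwise orders, are approximation spaces.
\end{theorem}

\subsection{The Proof}\label{sec:proof}

We begin by replacing the five axioms with one condition and its dual.

\begin{definition}
A subset $L$ of a bounded poset $K$ is \emph{join-closed} if $\top\in L$ and every subset of $L$ has a join in $K$ that belongs to $L$. A subset is \emph{meet-closed} if it is join-closed in $\op{K}$.
\end{definition}

The empty subset is included, so both kinds of set contain $\bot$ and $\top$. We do not require $K$ to be a lattice.

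\begin{lemma}\label{lem:closed}
$(L,U,\leq)$ is an approximation tuple if and only if $L\cup U$ is a subposet of a bounded poset $K$ in which $L$ is join-closed and $U$ is meet-closed.
\end{lemma}

\begin{proof}
In both directions we treat $L$; the argument for $U$ is dual.

Given an approximation tuple, take $K=L\cup U$. It is bounded and $\top\in L$, by axioms 1 and~2. Let $b\in K$ be an upper bound of $S\subseteq L$. Then $\lub_LS\leq b$, by the definition of a join if $b\in L$, and by axiom~4 if $b\in U$. So $\lub_LS$ is the join of $S$ in $K$.

Conversely, given $K$, its top and bottom lie in both $L$ and $U$, which gives axioms 1 and~2. The join in $K$ of any $S\subseteq L$ lies in $L$, so it is also the join of $S$ in $L$; this gives axiom~3. It lies below every upper bound of $S$ in $K$, which gives axiom~4.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K$ and $K_i$ be ambient posets for $(L,U)$ and $(L_i,U_i)$, as in Lemma~\ref{lem:closed}.

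\emph{Chains.} Let $\{(x_j,y_j)\mid j\in J\}$ be a chain in $L\otimes U$, possibly empty. Given two members, with indices $j$ and $k$, let $m$ be the index of the more precise one. Then $x_j\leq x_m\leq y_m\leq y_k$. Hence $\lub_jx_j\leq\glb_ky_k$ in $K$. The pair $(\lub_jx_j,\glb_ky_k)$ is the join of the chain in $L\times\op{U}$, and we have just seen that it lies in $L\otimes U$. So $L\otimes U$ is a cpo, and $\LU$ is a full subcategory of $\CPO$.

\emph{Products.} Taking joins and meets coordinatewise shows that $\prod_iL_i$ is join-closed and $\prod_iU_i$ is meet-closed in the bounded poset $\prod_iK_i$. By Lemma~\ref{lem:closed}, they form an approximation tuple. The isomorphism \eqref{eq:prod} restricts to the first isomorphism of the theorem, because $x_i\leq y_i$ holds for all $i$ exactly when $(x_i)_i\leq(y_i)_i$. The empty index set gives the one-point poset.

\emph{Exponentials.} The set $[P,L]$ is join-closed in the bounded poset $(P\to K)$: it contains the constant function $\top$, and a pointwise join of monotone $L$-valued functions exists, is $L$-valued and is monotone. Dually, $[\op{P},U]$ is meet-closed in $(P\to K)$. By Lemma~\ref{lem:closed}, they form an approximation tuple. The isomorphism \eqref{eq:exp} restricts to the second isomorphism of the theorem, because $h=(h_1,h_2)$ takes its values in $L\otimes U$ exactly when $h_1\leq h_2$.

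The criterion of Section~\ref{sec:cat} now shows that $\LU$ is Cartesian closed.
\end{proof}

\begin{example}
Let $L=U=K$ be the two-element chain. Then $P=L\otimes U$ is the poset of three truth values, in which \emph{unknown} lies below \emph{true} and \emph{false}. The ambient poset $(P\to K)$ is the power set of $P$. Inside it, $[P,L]$ consists of the five upward closed sets and $[\op{P},U]$ of the five downward closed sets. Each family contains $\emptyset$ and $P$, the first is closed under unions, and the second under intersections. The eleven elements of $[P,P]$ correspond to the eleven pairs $X\subseteq Y$ with $X$ upward closed and $Y$ downward closed: $X$ is where the function is true, and $Y$ is where it is not false.
\end{example}

\subsection{Comparison with the Original Proof}\label{sec:compare}

In \citet{PKDB}, the interlattice axioms are invoked for chains and then established again for function spaces. Above, they appear only in Lemma~\ref{lem:closed}, which serves for chains, products and exponentials alike. Two further steps of the original proof disappear, and both need correction.

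First, products in $\LU$ are obtained there from their Proposition~2, which asserts that every full subcategory of $\POSet$ has all set-indexed products. The reason given is that the inclusion reflects limits, but this does not imply that the limits exist. The assertion fails even for the Cartesian closed category of finite nonempty lattices and monotone functions. A product of infinitely many two-element chains would receive infinitely many morphisms from the one-point lattice, so it could not be finite. The proofs of Theorems~\ref{thm:bilat} and~\ref{thm:main} show that $\BiLat$ and $\LU$ do have all set-indexed products, so their use for infinite vocabularies and domains is justified.

Second, the proof of their Proposition~6 argues that the join of a chain in $L\otimes U$ is a member of the chain. This fails for $L=U=[0,1]$ and the chain of pairs $(1-1/n,1)$, $n\geq1$. The claim is not needed, since the join only has to belong to $L\otimes U$.

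\section{Conclusion}\label{sec:conclusion}

An approximation tuple amounts to a join-closed and a meet-closed subset of one bounded poset. With this description, chain completeness, products and exponentials each take a few lines. It also gives a convenient way to obtain new spaces for extended consistent AFT: in any complete lattice, choose a set of lower bounds and a set of upper bounds, add $\bot$ and $\top$ to both, and close the first under joins and the second under meets.

\citet{VBD25} have introduced more general approximation spaces, in which the lower bounds need not form a complete lattice and the interlattice lub property is weakened. Lemma~\ref{lem:closed} does not cover them. It would be interesting to know whether they admit a similar description, and whether it would yield their function spaces as directly.

\begin{thebibliography}{9}

\bibitem[Bucciarelli and Salvo(1998)]{BS98}
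Bucciarelli, A. and Salvo, I. 1998.
Totality, definability and boolean circuits.
In \emph{Automata, Languages and Programming (ICALP 1998)}, Lecture Notes in Computer Science 1443. Springer, 808--819.

\bibitem[Charalambidis et~al.(2018)]{CRS18}
Charalambidis, A., Rondogiannis, P. and Symeonidou, I. 2018.
Approximation fixpoint theory and the well-founded semantics of higher-order logic programs.
\emph{Theory and Practice of Logic Programming} 18(3--4), 421--437. Version with appendices: arXiv:1804.08335.

\bibitem[Davey and Priestley(2002)]{DP02}
Davey, B.~A. and Priestley, H.~A. 2002.
\emph{Introduction to Lattices and Order}, 2nd ed. Cambridge University Press.

\bibitem[Denecker et~al.(2000)]{DMT00}
Denecker, M., Marek, V. and Truszczy\'nski, M. 2000.
Approximations, stable operators, well-founded fixpoints and applications in nonmonotonic reasoning.
In \emph{Logic-Based Artificial Intelligence}, J.~Minker, Ed. Springer, 127--144.

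\bibitem[Denecker et~al.(2004)]{DMT04}
Denecker, M., Marek, V. and Truszczy\'nski, M. 2004.
Ultimate approximation and its application in nonmonotonic knowledge representation systems.
\emph{Information and Computation} 192(1), 84--121.

\bibitem[Pollaci et~al.(2024)]{PKDB}
Pollaci, S., Kostopoulos, B., Denecker, M. and Bogaerts, B. 2024.
A category-theoretic perspective on higher-order approximation fixpoint theory.
arXiv:2408.11712. Statement numbers refer to the version prepared for \emph{Theory and Practice of Logic Programming}.

\bibitem[Scott(1972)]{Scott72}
Scott, D. 1972.
Continuous lattices.
In \emph{Toposes, Algebraic Geometry and Logic}, Lecture Notes in Mathematics 274. Springer, 97--136.

\bibitem[Vanbesien et~al.(2025)]{VBD25}
Vanbesien, L., Bogaerts, B. and Denecker, M. 2025.
Approximation fixpoint theory with refined approximation spaces.
arXiv:2506.16294.

\end{thebibliography}

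\end{document}
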